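# How Much Correction Does a Single-Timescale Bilevel Method Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-timescale subgradient methods for bilevel problems with a smooth, strongly convex lower level. The constraint dissolving approach of Hu, Xiao, Liu and Toh handles a nonsmooth upper-level objective by differentiating it after one lower-level Newton step. We ask which other corrections can replace this step. We prove that a correction of exact order $q$ gives convergence for all upper-level objectives with $\alpha$-Hölder gradient if and only if $q+\alpha\ge2$, where $\alpha=0$ is the nonsmooth case. Below this threshold, a single objective traps the iterates for every stepsize ratio $\beta\ge1$, and the worst-case lower-level residual has order exactly $\beta^{-1/(2-q-\alpha)}$. These results hold for every lower-level problem with a nonconstant solution mapping and at least two upper-level variables. Under a controllability condition, we also show that for $\alpha<1$ a smooth correction works if and only if it is a constraint dissolving mapping.

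## 1 Introduction

This paper concerns the bilevel problem

$$
\min_{x\in\mathbb R^n,\,y\in\mathbb R^p} f(x,y)\quad\text{s.t.}\quad y=y^\star(x):=\arg\min_{y'}g(x,y'),\tag{BLO}
$$

under the following standing conditions.

**Assumption 1.1 (Blanket assumptions).**

1. $f$ is $M_f$-Lipschitz.
2. $g$ is $C^2$ and $\nabla^2_{yy}g\succeq\mu I$ with $\mu>0$.
3. $\nabla g$ is $L_g$-Lipschitz, and $\nabla^2_{yy}g$, $\nabla^2_{yx}g$ are $Q_g$-Lipschitz.

Such problems arise in hyperparameter selection and meta learning, where $f$ often lacks a Lipschitz gradient. We write $z=(x,y)$ and

$$
H(z)=\nabla^2_{yy}g(z),\qquad J(z)=-H(z)^{-1}\nabla^2_{yx}g(z),\qquad r(z)=\|\nabla_yg(z)\|.
$$

The feasible region is $\mathcal M=\{r=0\}$.

### 1.1 Existing works

Single-loop methods update $x$ by an approximate hypergradient and $y$ by a gradient step on $g$. TTSA [9] separates the two timescales. When $\nabla f$ is Lipschitz, a large constant ratio between the stepsizes suffices [4, 5]. STABLE [3] also uses one timescale, and adds to the $y$-update a prediction of the motion of $y^\star(x)$.

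For nonsmooth $f$, Hu, Xiao, Liu and Toh [10] use the Newton mapping and the associated exact penalty function

$$
\mathcal A(z)=y-H(z)^{-1}\nabla_yg(z),\qquad h(z)=f(x,\mathcal A(z))+\tfrac c2\,r(z)^2 .
$$

They obtain convergence with a constant stepsize ratio when subgradients are taken at $(x,\mathcal A(z))$. The mapping $z\mapsto(x,\mathcal A(z))$ is *constraint dissolving* [16]: it fixes $\mathcal M$, and its composition with $\nabla_yg$ has zero Jacobian on $\mathcal M$.

A later method [15] avoids computing such a mapping, but uses two timescales. A Newton correction also appears in the smooth second-order method of [1], and single-loop methods for nonsmooth lower levels are studied in [14]. On the negative side, Hauswirth et al. [8] observe that a subgradient flow can fail when coupled to a fast stable system. Related oscillations are classical in relay feedback [11]. To our knowledge, the amount of correction needed to remove them has not been determined.

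### 1.2 Motivation

Given a *correction* $\mathcal B:\mathbb R^{n+p}\to\mathbb R^p$, a ratio $\beta>0$ and errors $\xi_k=(\xi_{x,k},\xi_{y,k})$, consider

$$
\begin{aligned}
(d_{x,k},d_{y,k})&\in\partial f(x_k,\mathcal B(z_k)),\\
x_{k+1}&=x_k-\eta_k\big(d_{x,k}+J(z_k)^\top d_{y,k}+\xi_{x,k}\big),\\
y_{k+1}&=y_k-\eta_k\big(\beta\nabla_yg(z_k)+\xi_{y,k}\big).
\end{aligned}\tag{ST}
$$

The choice $\mathcal B(z)=y$ is the TTSA update with a constant ratio. The choice $\mathcal B=\mathcal A$ is Algorithm 2 of [10] with exact linear solves. The two are identified in [10] for smooth $f$, but they differentiate $f$ at different points. Is the Newton step needed by the method, or only by its proof? Would a few gradient steps, or a regularized Newton step, do as well?

The usual perturbation argument does not decide this. Suppose that $\|\mathcal B-y^\star\|=O(r^q)$ and $\nabla f$ is $\alpha$-Hölder. The hypergradient error is then $O(r+r^{q\alpha})$, and it can be absorbed when $q\alpha\ge1$. This condition misses the case $(q,\alpha)=(2,0)$ of [10].

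### 1.3 Contributions

Suppose the error $\mathcal B-y^\star$ has size $O(r^q)$ and Lipschitz modulus $O(r^\nu)$. We show that (ST) is governed by the exponent

$$
\sigma=\alpha q+(1-\alpha)\nu .\tag{1.1}
$$

If $\sigma\ge1$, a large constant ratio gives convergence. If $\sigma<1$, the mean residual is $O(\beta^{-1/(1-\sigma)})$ (Theorem 3.3). Both statements are sharp for every $g$ with $n\ge2$ and nonconstant $y^\star$ (Theorem 4.3). In the natural case $\nu=q-1$, the threshold is $q+\alpha\ge2$. The smooth theory and the result of [10] are the two endpoints of this line.

| Correction | Works for all $f$ exactly when | Worst residual otherwise |
|---|---|---|
| None, or a fixed number of gradient steps | $\alpha=1$ | $\Theta(\beta^{-1/(1-\alpha)})$ |
| Newton step regularized by $r^\nu I$, $0<\nu<1$ | $\alpha\ge1-\nu$ | $\Theta(\beta^{-1/(1-\nu-\alpha)})$ |
| Newton step | always | none |
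| Worst Lipschitz correction with error $O(r^q)$ | $q\alpha\ge1$ | $\Theta(\beta^{-1/(1-q\alpha)})$ |

Under a controllability condition, we deduce that the constraint dissolving property is necessary for a smooth correction to work (Corollary 4.4). In contrast, STABLE needs no correction at all (Proposition 3.4).

## 2 Preliminaries

### 2.1 Basic notations

We write $\partial f$ for the Clarke subdifferential, $D$ for a Jacobian, and $\operatorname{lip}E(z)$ for the local Lipschitz modulus of $E$ at $z$. The letters $c,C$ denote positive constants that may change between occurrences, and $0^0=1$.

Let $\mathcal N=\{r\le1\}$ and $J^\star(x)=J(x,y^\star(x))=Dy^\star(x)$. By Assumption 1.1, $J$ and $J^\star$ are bounded and Lipschitz, $r$ is Lipschitz, and

$$
\mu\|y-y^\star(x)\|\le r(z)\le L_g\|y-y^\star(x)\|,\qquad\|J(z)-J^\star(x)\|\le Cr(z).\tag{2.1}
$$

For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the class of Lipschitz functions with an $\alpha$-Hölder gradient. Let $\mathcal F_0$ be the class of Lipschitz *path differentiable* functions [2]. This means that along every absolutely continuous curve $\zeta$, for almost every $t$,

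$$
\tfrac{d}{dt}f(\zeta(t))=\langle d,\dot\zeta(t)\rangle\quad\text{for all }d\in\partial f(\zeta(t)).
$$

Lipschitz functions that are convex or definable belong to $\mathcal F_0$ [2, 6].

### 2.2 Corrections

**Definition 2.1.** Let $0\le\nu\le q-1$. A locally Lipschitz mapping $\mathcal B$ has *type* $(q,\nu)$ if $E(z):=\mathcal B(z)-y^\star(x)$ satisfies

$$
\|E\|\le Cr^q,\qquad\operatorname{lip}E\le Cr^\nu\qquad\text{on }\mathcal N .
$$

It has *exact order* $q$ if it has type $(q,q-1)$ and $\|E\|\ge cr^q$ whenever $r$ is small enough.

**Proposition 2.2.**

1. The result of $m\ge0$ gradient steps on $g(x,\cdot)$ with stepsize $\tau\in(0,1/L_g)$ has exact order $1$.
2. $\mathcal A$ has type $(2,1)$.
3. For $0<\nu<1$, the mapping $\mathcal A_\nu(z)=y-(H+r^\nu I)^{-1}\nabla_yg$ has exact order $1+\nu$.

*Proof.* A gradient step is Lipschitz in $z$, and it multiplies $y-y^\star(x)$ by a symmetric matrix with spectrum in $[1-\tau L_g,1]$. This proves (1).

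Wherever $H$ is differentiable, $D\mathcal A=[J,0]+O(r)$. Hence $\operatorname{lip}E\le Cr$ by (2.1), and integration from $y^\star(x)$ to $y$ proves (2).

Finally, $\mathcal A_\nu-\mathcal A=r^\nu H^{-1}(H+r^\nu I)^{-1}\nabla_yg$. On $\mathcal N$, its norm is comparable to $r^{1+\nu}$ and its Lipschitz modulus is $O(r^\nu)$. So (3) follows from (2). ∎

The case $\nu=1/2$ is the regularized Newton step of [12].

### 2.3 Additional assumption and stationarity

As in [10], a point $z\in\mathcal M$ is *stationary* if $d_x+J(z)^\top d_y=0$ for some $d\in\partial f(z)$. The *weak Sard condition* holds if the values of $f$ at stationary points form a set with empty interior. We measure infeasibility by the mean residual

$$
\bar r_K=\sum_{k\le K}\eta_kr(z_k)\Big/\sum_{k\le K}\eta_k .
$$

**Assumption 2.3.** The sequence $\{z_k\}$ is bounded, $\eta_k>0$, $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$, and $\sum\eta_k\xi_k$ converges.

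The last condition holds almost surely for martingale difference noise of bounded variance. We use the following form of [6, Theorems 3.1 and 3.2].

**Proposition 2.4.** Let $G$ be a locally bounded set-valued mapping with closed graph and nonempty convex values. Let $z_{k+1}\in z_k+\eta_k(G(z_k)-\xi_k)$ satisfy Assumption 2.3. Let $\mathcal L$ be its set of limit points, and let $\hat z$ be the piecewise linear curve with $\hat z(\sum_{i<k}\eta_i)=z_k$.

1. If $t_j\to\infty$, a subsequence of $\hat z(t_j+\cdot)$ converges locally uniformly to a solution of $\dot z\in G(z)$ that lies in $\mathcal L$.
2. Let $V$ be continuous and nonincreasing along every solution in $\mathcal L$. Suppose it is nonconstant along each such solution with $0\notin G(z(0))$. If $V(\mathcal L\cap G^{-1}(0))$ has empty interior, then $\mathcal L\subset G^{-1}(0)$ and $V$ is constant on $\mathcal L$.

## 3 Convergence properties

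In this section, $f\in\mathcal F_\alpha$, $\mathcal B$ has type $(q,\nu)$, and $s=\min\{\sigma,1\}$. Constants depend only on $n$, the exponents, and the constants attached to $f$, $g$ and $\mathcal B$. They do not depend on $\beta$. The differential inclusion associated with (ST) is

$$
\dot x=-(d_x+J(z)^\top d_y),\quad d\in\partial f(x,\mathcal B(z)),\qquad\dot y=-\beta\nabla_yg(z).\tag{3.1}
$$

Its right-hand side satisfies the conditions on $G$ in Proposition 2.4, and its zeros are the stationary points.

### 3.1 A merit function

For $\alpha>0$, let $\lambda(x)=\nabla_yf(x,y^\star(x))$. Fix a smooth probability density $\varphi$ supported in the unit ball, and put

$$
\Lambda(x,\ell)=\int\lambda(x+\ell u)\varphi(u)\,du .
$$

For $\alpha=0$, put $\Lambda=0$. Our merit function is

$$
V(z)=f(x,\mathcal B(z))-\big\langle\Lambda(x,r(z)^{q-\nu}),E(z)\big\rangle+\frac{c_0}{1+s}\,r(z)^{1+s}.\tag{3.2}
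$$

For $\alpha=0$ and $\mathcal B=\mathcal A$, this is the function $h$ of [10]. The middle term resembles the multiplier term in Fletcher's penalty function [7], with the multiplier smoothed at a scale set by the residual. The trade between two regularities in the estimates below is the one behind Young's integral [17].

**Lemma 3.1.** Let $z\in\mathcal N\setminus\mathcal M$, $\ell=r(z)^{q-\nu}$ and $d\in\partial f(x,\mathcal B(z))$. Then

$$
\|\Lambda(x,\ell)\|\le C,\qquad\|d_y-\Lambda(x,\ell)\|\le C\ell^\alpha,\qquad\|D\Lambda(x,\ell)\|\le C\ell^{\alpha-1}.
$$

*Proof.* The first bound and the case $\alpha=0$ are immediate. For $\alpha>0$, the function $\lambda$ is $\alpha$-Hölder, so $\|\Lambda-\lambda\|\le C\ell^\alpha$. Also $\|d_y-\lambda(x)\|\le C\|E\|^\alpha\le C\ell^\alpha$.

The derivatives in $(x,\ell)$ of the kernel $w\mapsto\ell^{-n}\varphi((w-x)/\ell)$ have integral zero, $L^1$-norm $O(1/\ell)$, and support in $\{\|w-x\|\le\ell\}$. Integrating them against $\lambda(w)-\lambda(x)$ gives the last bound. ∎

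**Lemma 3.2.** There are $c_0,C_2>0$ such that, along every solution of (3.1) in $\mathcal N$, the function $V$ is absolutely continuous and

$$
\dot V\le-\tfrac12\|\dot x\|^2-\beta r^{1+s}+C_2r^{2s}\quad\text{a.e.}
$$

*Proof.* Differentiating $\nabla_yg$ gives

$$
\dot r\le-\beta\mu r+L_g\|\dot x\|\quad\text{a.e.}\tag{3.3}
$$

Since $\mathcal B=y^\star+E$, the chain rule gives

$$
\tfrac d{dt}f(x,\mathcal B)=-\|\dot x\|^2+\langle d_y,(J^\star-J)\dot x\rangle+\langle d_y,\dot E\rangle\quad\text{a.e.}\tag{3.4}
$$

Put $\ell=r^{q-\nu}$ and $U=\langle\Lambda(x,\ell),E\rangle$. Where $r>0$, we have $|\dot\ell|\le C\|\dot z\|$ because $q-\nu\ge1$. Moreover,

$$
\ell^\alpha r^\nu=\ell^{\alpha-1}r^q=r^\sigma .
$$

Lemma 3.1 therefore yields

$$
|\langle d_y-\Lambda,\dot E\rangle|+|\langle\dot\Lambda,E\rangle|\le Cr^\sigma\|\dot z\|.\tag{3.5}
$$

The same bounds give $|\dot U|\le C\|\dot z\|$ where $r>0$. Since $U$ is continuous and vanishes where $r=0$, it is Lipschitz along the solution, and so is $V$.

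At almost every time with $r=0$, the derivatives of $r$, $E$ and $U$ vanish. There (3.4) gives $\dot V=-\|\dot x\|^2$.

Where $r>0$, we combine (2.1), (3.4), (3.5) and $\|\dot z\|\le\|\dot x\|+\beta r$ to get

$$
\tfrac d{dt}\big(f(x,\mathcal B)-U\big)\le-\|\dot x\|^2+C_1r^s(\|\dot x\|+\beta r).
$$

Choose $c_0=(C_1+1)/\mu$. Then (3.3) gives

$$
\dot V\le-\|\dot x\|^2-\beta r^{1+s}+(C_1+c_0L_g)r^s\|\dot x\|.
$$

The claim follows with $C_2=(C_1+c_0L_g)^2/2$. ∎

### 3.2 Convergence and residual bound

**Theorem 3.3.** There is $\beta_0$ such that the following holds for every $\beta\ge\beta_0$ and every run of (ST) satisfying Assumption 2.3.

1. If $\sigma\ge1$, then $\bar r_K\to0$. Under the weak Sard condition, every limit point is stationary and $f(z_k)$ converges.
2. If $\sigma<1$, then $\limsup_K\bar r_K\le(\beta_0/\beta)^{1/(1-\sigma)}$.

*Proof.* Let $z^*\in\mathcal L$, choose $t_j\to\infty$ with $\hat z(t_j)\to z^*$, and fix $T>0$. Applying Proposition 2.4(1) to the times $t_j-T$ gives a solution in $\mathcal L$ that reaches $z^*$ at time $T$. Inequality (3.3) holds along every solution, and $\|\dot x\|\le C$. Therefore

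$$
r(z^*)\le e^{-\beta\mu T}\max_{\mathcal L}r+C_0/\beta .
$$

Set $\beta_0=\max\{C_0,2C_2\}$. Letting $T\to\infty$ shows that $\mathcal L\subset\mathcal N$.

Put $r_*=0$ if $s=1$, and $r_*=(\beta_0/\beta)^{1/(1-s)}$ otherwise. In both cases $C_2r^{2s}\le\frac\beta2\max\{r,r_*\}^{1+s}$. By Lemma 3.2, solutions in $\mathcal L$ satisfy

$$
\dot V\le-\tfrac12\|\dot x\|^2-\tfrac\beta2\big(r^{1+s}-r_*^{1+s}\big).\tag{3.6}
$$

Integration and Jensen's inequality give

$$
\frac1T\int_0^Tr\,dt\le\Big(r_*^{1+s}+\frac{4\max_{\mathcal L}|V|}{\beta T}\Big)^{1/(1+s)}.
$$

By Proposition 2.4(1), the same bound holds for $\limsup_{t\to\infty}\frac1T\int_t^{t+T}r(\hat z)$. Since $z_{k+1}-z_k\to0$, it also holds for $\limsup\bar r_K$. Letting $T\to\infty$ gives $\limsup\bar r_K\le r_*$.

If $s=1$, then (3.6) shows that $V$ is nonincreasing, and that it is constant only along constant solutions. Since $V=f$ on $\mathcal M$, Proposition 2.4(2) completes the proof. ∎

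The next proposition shows that a predictor makes the correction unnecessary. Its proof uses the tracking idea of [13].

**Proposition 3.4.** Add the term $-\eta_kJ(z_k)(d_{x,k}+J(z_k)^\top d_{y,k})$ to the $y$-update of (ST), as in STABLE, and take $\mathcal B(z)=y$. Let $f\in\mathcal F_0$ satisfy the weak Sard condition, and let Assumption 2.3 hold. Then for every $\beta>0$, all limit points are stationary.

*Proof.* Now $\dot y=J\dot x-\beta\nabla_yg$, so $\frac d{dt}\nabla_yg=-\beta H\nabla_yg$. The first step of the preceding proof gives $\mathcal L\subset\mathcal M$. Along solutions in $\mathcal M$ we have $\dot y=J\dot x$ and $\frac d{dt}f=-\|\dot x\|^2$. Apply Proposition 2.4(2) with $V=f$. ∎

## 4 Sharpness

### 4.1 A convex example

Without the Newton step, (ST) can fail from every starting point. Let $n=p=1$ and $g=\frac12(y-x)^2$. A fixed number of short gradient steps gives $\mathcal B(z)=x+\vartheta(y-x)$ with $\vartheta\in(0,1]$. Take

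$$
f(x,y)=\big|x+\tfrac2\vartheta(y-x)\big| .
$$

Then (BLO) amounts to minimizing $|x|$. With no correction, $f=|2y-x|$.

**Proposition 4.1.** In this example, select subgradients with $\operatorname{sign}(0)=1$. Let the stepsizes be as in Assumption 2.3, and let $\xi_k$ be martingale difference noise of bounded variance, possibly zero. For every $\beta>0$ and every $z_0$, almost surely the iterates are unbounded or $\liminf\bar r_K\ge1/(2\beta)$.

*Proof.* Put $w_k=2y_k-x_k$ and $\varsigma_k=\operatorname{sign}(w_k)$. Then $x_{k+1}=x_k-\eta_k(\varsigma_k+\xi_{x,k})$, so

$$
|w_{k+1}|\ge\varsigma_kw_{k+1}\ge|w_k|+\eta_k\big(1-2\beta r(z_k)\big)+\eta_k\varsigma_k(\xi_{x,k}-2\xi_{y,k}).
$$

The last terms sum to an $L^2$-bounded martingale, which converges almost surely. Sum over $k\le K$ and divide by $\sum_{k\le K}\eta_k$. ∎

### 4.2 A trapping region

In the general construction, $x$ travels around a small circle while $y$ lags behind $y^\star(x)$. The objective decreases along the $x$-motion, and the variation of $E$ restores its value on each revolution. We first study a rescaled model.

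Let $n\ge2$, fix $\bar z=(\bar x,y^\star(\bar x))$, and write $\bar H=H(\bar z)$, $\bar J=J(\bar z)$. A *reference cycle* is given by orthonormal vectors $v_1,v_2\in\mathbb R^n$ and a smooth $2\pi$-periodic speed $\omega>0$. Put $\bar X(\theta)=v_1\cos\theta+v_2\sin\theta$. Since $\bar H\succ0$, the equation

$$
\omega\bar Y'=-\bar H(\bar Y-\bar J\bar X)
$$

has a unique periodic solution. Write $\bar Z=(\bar X,\bar Y)$, and let $\bar e=\bar Y-\bar J\bar X$ be the lag.

For $Z=(X,Y)$, let $\Delta$ be the distance from $X$ to the circle. When $\Delta\le1/2$, let $\bar X(\theta)$ be the nearest point. There $\theta$ (mod $2\pi$) and $\Delta^2$ are smooth functions of $X$, and

$$
\nabla(\Delta^2/2)=X-\bar X(\theta)\perp\nabla\theta,\qquad(1+\Delta)^{-1}\le\|\nabla\theta\|\le(1-\Delta)^{-1}.
$$

For $\kappa\ge0$, define the vector field

$$
\mathcal V_\kappa(Z)=\big(\bar X(\theta)-X+(\omega(\theta)+\kappa)\nabla\theta,\;-\bar H(Y-\bar JX)\big).
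$$

**Lemma 4.2.** Fix a reference cycle, angles $\theta_0,\theta_1$, and $\delta>0$. There are open arcs $I_i\ni\theta_i$ of length at most $\delta$, a compact set $\mathcal T\subset\{\Delta<1/4,\ \|Z-\bar Z(\theta)\|\le\delta\}$ with nonempty interior, and $\varepsilon>0$ with the following property.

Let $\mathcal W$ be a vector field that is continuous near $\mathcal T$. Suppose that each $Z\in\mathcal T$ satisfies

$$
\|\mathcal W(Z)-\mathcal V_\kappa(Z)\|\le\varepsilon\quad\text{for some }\kappa\ge0,\text{ with }\kappa=0\text{ if }\theta\notin I_0\cup I_1.\tag{4.1}
$$

Let $Z_0\in\mathcal T$, $Z_{k+1}=Z_k+h_k(\mathcal W(Z_k)+\Xi_k)$ with $h_k>0$, and $\tilde Z_k=Z_k-\sum_{i<k}h_i\Xi_i$. If $\sup h_k$ and $\sup_k\|\sum_{i<k}h_i\Xi_i\|$ are small enough, then $\tilde Z_k\in\mathcal T$ for all $k$. Moreover, step $k$ advances the angle of $\tilde Z_k$ by at least $\frac14h_k\min\omega$ and at most $2h_k\max_{\mathcal T}\|\mathcal W\|$.

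*Proof.* Let $a>0$ be small, and let $I_i$ be the arc of length $a$ centered at $\theta_i$. Constants in this proof do not depend on $a$ or $\kappa$.

Put $C_Y=\max\|\bar Y'\|$. Choose a smooth periodic $\phi\ge0$ with $\phi\ge C_Y+1$ on $I_0\cup I_1$ and with mean $\bar\phi\le Ca$. The periodic function $R(\theta)=2\sqrt a+\int_0^\theta(\phi-\bar\phi)$ satisfies

$$
\sqrt a\le R\le3\sqrt a,\qquad R'\ge-Ca,\qquad R'\ge C_Y\text{ on }I_0\cup I_1 .
$$

Put $\Gamma=Y-\bar Y(\theta)$ and $\mathcal T=\{\Delta\le a,\ \|\Gamma\|\le R(\theta)\}$. Along $\mathcal V_\kappa$,

$$
\dot\Delta=-\Delta,\qquad\dot\theta=(\omega+\kappa)\|\nabla\theta\|^2,\qquad\dot\Gamma=-\bar H\Gamma+\bar H\bar J(X-\bar X)+(\omega-\dot\theta)\bar Y'.
$$

Consider a point of $\mathcal T$ with $\|\Gamma\|=R$, and let $\kappa$ be as in (4.1). Then

$$
\tfrac d{dt}(\|\Gamma\|-R)\le-\mu R+Ca+(C_Y-R')\kappa\|\nabla\theta\|^2\le-\mu\sqrt a+Ca .
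$$

Fix $a$ so small that this is negative and the required size bounds on $I_i$ and $\mathcal T$ hold.

Let $\pi_1=\Delta^2-a^2$ and $\pi_2=\|\Gamma\|^2-R^2$. The preceding estimates are uniform in $\kappa$. So for small $\varepsilon$, every field satisfying (4.1) has $\langle\nabla\pi_i,\mathcal W\rangle<0$ on $\mathcal T\cap\{\pi_i=0\}$, and has angular speed at least $\frac12\min\omega$ on $\mathcal T$.

By compactness, there is $\varepsilon'>0$ with the following property: if $Z\in\mathcal T$, $\pi_i(Z)\ge-\varepsilon'$, and $Z',Z''$ are within $\varepsilon'$ of $Z$, then $\langle\nabla\pi_i(Z'),\mathcal W(Z'')\rangle<0$. Now $\tilde Z_{k+1}=\tilde Z_k+h_k\mathcal W(Z_k)$. A small step therefore either decreases $\pi_i$, or starts with $\pi_i<-\varepsilon'$ and cannot make $\pi_i$ positive. Induction gives $\tilde Z_k\in\mathcal T$. The bounds on the angle follow from uniform continuity. ∎

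### 4.3 Failure below the threshold

**Theorem 4.3.** Let $n\ge2$ and $\bar J\ne0$. Let $\alpha\in[0,1]$ and $0\le\nu\le q-1$ satisfy $\sigma<1$. The conclusion below holds for

- **(a)** every $\mathcal B$ of exact order $q$, when $\nu=q-1$;
- **(b)** every $C^1$ mapping $\mathcal B$ of type $(1,0)$ with $D_y\mathcal B(\bar z)\bar H^m\bar J\ne0$ for some $m\ge0$, when $(q,\nu)=(1,0)$;
- **(c)** some $\mathcal B$ of type $(q,\nu)$, in general.

There are $c>0$ and a compactly supported $f\in\mathcal F_\alpha$ satisfying the weak Sard condition, with the following property. For every $\beta\ge1$, there are a nonempty open set $\mathcal U$ and $\varepsilon_0>0$ such that every run of (ST) with

$$
z_0\in\mathcal U,\qquad0<\eta_k\le\varepsilon_0,\qquad\sum\eta_k=\infty,\qquad\sup_K\Big\|\sum_{k\le K}\eta_k\xi_k\Big\|\le\varepsilon_0
$$

is bounded and satisfies

$$
\liminf_K\bar r_K\ge c\,\beta^{-1/(1-\sigma)}.
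$$

In particular, this covers runs without noise.

*Proof.* We choose the following in order: a reference cycle with two angles, the number $\delta$, the objects of Lemma 4.2, a ratio $\gamma\in(1/2,1)$, and a large index $j_0$. Constants do not depend on $j\ge j_0$ or on $\beta$.

**Step 1: scales.** Put

$$
\rho_j=\gamma^j,\qquad\ell_j=\rho_j^{q-\nu}\le\rho_j,\qquad\beta_j=\rho_j^{\sigma-1},\qquad x^j=\bar x+\frac{5\rho_j}{1-\gamma}v_1 .
$$

The balls of radius $2\rho_j$ around the points $x^j$ are disjoint and do not contain $\bar x$. In the $j$th chart, $z=(x^j,y^\star(x^j))+\rho_jZ$, we have

$$
\frac{y-y^\star(x)}{\rho_j}\to Y-\bar JX,\qquad\frac{\nabla_yg(z)}{\rho_j}\to\bar H(Y-\bar JX)\tag{4.2}
$$

as $j\to\infty$, uniformly for bounded $Z$. We write $E_j(Z)$ for $E$ in this chart.

**Step 2: detecting the variation of $E$.** We claim that the cycle and the angles can be chosen so that $\bar e(\theta_1)\ne0$ and the following holds for all small $\delta$, every $\gamma$, and all large $j$.

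There are $u_j\in\mathbb R^p$ and smooth periodic probability densities $\psi_{i,j}$ supported in $I_i$ such that, with $b_j(\theta)=\int_0^\theta(\psi_{1,j}-\psi_{0,j})$,

$$
\|u_j\|\le C\rho_j^{-q},\qquad|b_j|\le C\ell_j/\rho_j,\qquad\psi_{i,j}\le C,\qquad|\psi_{i,j}'|\le C\rho_j/\ell_j .\tag{4.3}
$$

Moreover, on $\mathcal T$ the function $S_j=\langle u_j,E_j\rangle$ satisfies

$$
S_j\ge\tfrac12\text{ where }\psi_{1,j}(\theta)>0,\qquad S_j\le\tfrac14\text{ where }\psi_{0,j}(\theta)>0.\tag{4.4}
$$

*Case (a).* Choose $v_1$ with $\bar Jv_1\ne0$, and let $\theta_0=0$, $\theta_1=\pi$. Let $1/\omega$ be a positive probability density on the circle, so that the motion $\dot\theta=\omega(\theta)$ has period one. Variation of constants gives

$$
\max\|\bar Y-\bar Jv_1\|\le\frac{L_g\|\bar J\|}{1-e^{-\mu}}\int_0^{2\pi}\|\bar X(\theta)-v_1\|\frac{d\theta}{\omega(\theta)} .
$$

Concentrating $1/\omega$ near $0$ therefore makes $\bar e(\theta_0)$ arbitrarily small, while $\bar e(\theta_1)$ approaches $2\bar Jv_1$. By (4.2) and exactness of the order, we can fix $\omega$ so that, for large $j$, the vector $E_j^*=E_j(\bar Z(\theta_1))$ satisfies

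$$
\|E_j^*\|\ge c\rho_j^q,\qquad\|E_j(\bar Z(\theta_0))\|\le\|E_j^*\|/8 .
$$

Take $u_j=E_j^*/\|E_j^*\|^2$. Then $S_j(\bar Z(\theta_1))=1$ and $S_j(\bar Z(\theta_0))\le1/8$. Since $\operatorname{lip}E\le Cr^{q-1}$, the functions $S_j$ are Lipschitz on a fixed ball containing the cycle, with a constant independent of $j$, $\gamma$ and $\delta$. Thus (4.4) holds for small $\delta$ and any fixed smooth densities supported in $I_0$ and $I_1$. As $\ell_j=\rho_j$, so does (4.3).

*Case (b).* Let $T=D_y\mathcal B(\bar z)$, and choose $v_1$ with $T\bar H^m\bar Jv_1\ne0$. For constant $\omega$,

$$
\bar e(\theta)=\operatorname{Re}(e^{\mathrm i\theta}\hat e),\qquad\hat e=-\mathrm i\omega(\mathrm i\omega I+\bar H)^{-1}\bar J(v_1-\mathrm iv_2).
$$

Expansion in powers of $1/\omega$ shows that $T\hat e\ne0$ for some $\omega>0$. Choose $\theta_1$ with $T\bar e(\theta_1)\ne0$, and let $\theta_0=\theta_1+\pi$. By (4.2), $E_j/\rho_j\to T(Y-\bar JX)$. With $u_j$ defined as in (a), we get $S_j(\bar Z(\theta_1))=1$ and $S_j(\bar Z(\theta_0))\to-1$. The argument finishes as in (a).

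*Case (c).* Take any cycle with $\bar Jv_1\ne0$. Then $\bar e\not\equiv0$, since otherwise $\bar Y=\bar J\bar X$ would be constant. Choose $\theta_0=\theta_1$ with $\bar e(\theta_1)\ne0$. Let $\chi_1$ be a smooth cutoff that equals one near $\bar Z(\theta_1)$ and has compact support in $\{\Delta<1/2,\ Y\ne\bar JX\}$. For small $\delta$, it equals one on $\mathcal T\cap\{\theta\in I_1\}$.

Let $N_j=N\lceil\rho_j/\ell_j\rceil$, where the integer $N$ is so large that $I_1$ contains three periods of $\cos N\theta$. Fix a unit vector $u\in\mathbb R^p$. Define $\mathcal B=y^\star+E$, where $E$ is the sum over $j\ge j_0$ of the functions given in the $j$th chart by

$$
\rho_j^q\,\chi_1(Z)\cos(N_j\theta)\,u .
$$

Their supports are disjoint, and by (4.2), $r$ is comparable to $\rho_j$ on the $j$th one. The derivative in $z$ there is $O(\rho_j^{q-1}N_j)=O(\rho_j^\nu)$. Hence $\mathcal B$ has type $(q,\nu)$.

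Take $u_j=\rho_j^{-q}u$ and a nonzero smooth $\phi\ge0$ supported in $[-1,1]$. Let $\psi_{1,j}$ be the normalized sum of the bumps $\phi(N_j\theta-2\pi m)$ over the integers $m$ with $[2\pi m-1,\,2\pi m+\pi+1]/N_j\subset I_1$. Put $\psi_{0,j}=\psi_{1,j}(\cdot-\pi/N_j)$. The number of bumps is comparable to $N_j$, and the bumps of the two densities alternate. This gives (4.3). Since $\cos1>1/2$, (4.4) holds too.

**Step 3: the objective.** Let $\Omega=4\int_0^{2\pi}\omega$ and

$$
a_j(\theta)=\int_0^\theta\Big(\omega-\tfrac\Omega2\psi_{1,j}+\tfrac\Omega4\psi_{0,j}\Big).
$$

Both $a_j$ and $b_j$ are $2\pi$-periodic. On $\mathcal T$, (4.4) gives

$$
a_j'+\Omega b_j'S_j=\omega+\kappa,\qquad\kappa:=\Omega\psi_{1,j}\big(S_j-\tfrac12\big)+\Omega\psi_{0,j}\big(\tfrac14-S_j\big)\in[0,C],\tag{4.5}
$$

and $\kappa=0$ when $\theta\notin I_0\cup I_1$.

Let $\chi(X)$ be a smooth cutoff equal to one for $\Delta\le1/4$ and supported in $\{\Delta<1/2\}$. On $\mathcal T$ we have $\|E_j\|\le C\rho_j^q\le C\ell_j$. So we can choose $\tilde\chi\in C_c^\infty(\mathbb R^p)$ equal to one on an open ball, centered at zero, that contains all these values of $E_j/\ell_j$. With $X=(x-x^j)/\rho_j$, define

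$$
F_j(x,w)=\beta_j\rho_j^2\,\chi(X)\Big[\tilde\chi\big(\tfrac w{\rho_j}\big)\big(\tfrac12\Delta^2-a_j(\theta)\big)-\tilde\chi\big(\tfrac w{\ell_j}\big)\,\Omega\,b_j(\theta)\langle u_j,w\rangle\Big].
$$

Let $i\in\{1,2\}$. By (4.3), the $i$th derivatives of the first term are $O(\rho_j^\sigma\ell_j^{1-i})$. Those of the second term are bounded by

$$
C\rho_j^{1+\sigma}\cdot\frac{\ell_j}{\rho_j}\cdot\rho_j^{-q}\ell_j\cdot\ell_j^{-i}=C\rho_j^{\sigma-\nu}\ell_j^{1-i}.
$$

Since $\rho_j^\sigma\le\rho_j^{\sigma-\nu}=\ell_j^\alpha$, we obtain

$$
\|\nabla F_j\|\le C\ell_j^\alpha,\qquad\|\nabla^2F_j\|\le C\ell_j^{\alpha-1}.
$$

As $\min\{\ell^\alpha,\ell^{\alpha-1}t\}\le t^\alpha$, the gradients $\nabla F_j$ are uniformly $\alpha$-Hölder. Now set

$$
F=\sum_{j\ge j_0}F_j,\qquad f(x,y)=F(x,y-y^\star(x)).
$$

The supports of the $F_j$ are disjoint and shrink to $(\bar x,0)$. Hence $F$ is Lipschitz, compactly supported, and smooth away from that point.

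If $\alpha>0$, the series converges in $C^1$. At most two terms contribute to a difference of two gradients, so $\nabla F$ is $\alpha$-Hölder. Since $J^\star$ is bounded and Lipschitz, $f\in\mathcal F_\alpha$.

If $\alpha=0$, then $f$ is Lipschitz and $C^1$ away from $\bar z$. It is path differentiable, because a curve has zero velocity at almost every time it spends at $\bar z$.

The stationary points other than $\bar z$ correspond to critical points of the smooth function $F(\cdot,0)$ on $\mathbb R^n\setminus\{\bar x\}$. Sard's theorem gives the weak Sard condition.

**Step 4: the iterates.** Let $\beta\in[\beta_j,\beta_{j+1}]$, so that $1\le\beta/\beta_j\le1/\gamma$. In the $j$th chart and near $\mathcal T$, the gradient $d=\nabla f(x,\mathcal B(z))$ satisfies

$$
d_x+J^\top d_y=\nabla_xF_j(x,E)+(J-J^\star)^\top\nabla_wF_j(x,E).
$$

The last term is $O(\rho_j)$ by (2.1). Thus (ST) takes the form in Lemma 4.2, with $h_k=\beta_j\eta_k$, $\Xi_k=-\xi_k/(\beta_j\rho_j)$, and a continuous field $\mathcal W$. By (4.2) and (4.5), on $\mathcal T$ we have

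$$
\mathcal W=\Big(\bar X(\theta)-X+(\omega+\kappa)\nabla\theta+O(1/\beta_j),\;-\tfrac\beta{\beta_j}\big(\bar H(Y-\bar JX)+o(1)\big)\Big).
$$

Since $\sigma<1$, we have $\beta_j\to\infty$. So (4.1) holds once $\gamma$ is close to one and $j_0$ is large. Also $\max_{\mathcal T}\|\mathcal W\|\le C$.

Let $\mathcal U$ be the interior of $\mathcal T$ in the $j$th chart, and take $\varepsilon_0$ small. By Lemma 4.2, the run is bounded and $\tilde Z_k$ winds around the circle forever. The sum of the $h_k$ over one revolution is at most $C$. The sum over one passage through $I_1$ is at least $c$.

Since $\bar e(\theta_1)\ne0$, we may assume that $\delta$ was chosen so that $\|Y-\bar JX\|\ge\|\bar e(\theta_1)\|/2$ on $\mathcal T\cap\{\theta\in I_1\}$. By (4.2), $r(z_k)\ge c\rho_j$ during each passage. Therefore

$$
\liminf_K\bar r_K\ge c\rho_j\ge c\,\beta^{-1/(1-\sigma)}.
$$

This proves the conclusion for all $\beta\ge\beta_{j_0}$. Finally, a run with data $(f/b,\beta,\eta_k,\xi_k)$ is also a run with data $(f,b\beta,\eta_k/b,b\xi_k)$. Replacing $f$ by $f/\beta_{j_0}$ therefore covers all $\beta\ge1$. ∎

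### 4.4 Characterization of corrections

Call $\mathcal B$ *$\alpha$-reliable* if, for every $f\in\mathcal F_\alpha$ satisfying the weak Sard condition, there is $\beta\ge1$ such that all runs of (ST) satisfying Assumption 2.3 have only stationary limit points.

**Corollary 4.4.** Let $n\ge2$ and let $y^\star$ be nonconstant.

1. All corrections of type $(q,\nu)$ are $\alpha$-reliable if and only if $\alpha q+(1-\alpha)\nu\ge1$.
2. A correction of exact order $q$ is $\alpha$-reliable if and only if $q+\alpha\ge2$.
3. Let $\alpha<1$. Suppose that $[J,HJ,\dots,H^{p-1}J]$ has rank $p$ on a dense subset of $\mathcal M$. Let $\mathcal B$ be $C^1$, with $\mathcal B(z)=y$ and $D\mathcal B$ bounded on $\mathcal M$, and with
$$\|D\mathcal B(z)-D\mathcal B(x,y^\star(x))\|\le Cr(z)\quad\text{for all }z.$$
Then $\mathcal B$ is $\alpha$-reliable if and only if $z\mapsto(x,\mathcal B(z))$ is a constraint dissolving mapping.

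*Proof.* In Theorem 4.3, take $\xi_k=0$ and $\eta_k=\varepsilon_0/(k+1)$. This run satisfies Assumption 2.3 and has a limit point outside $\mathcal M$. Parts (1) and (2) now follow from Theorem 3.3 and cases (c) and (a).

For (3), put $T(x)=D_y\mathcal B(x,y^\star(x))$. Since $E$ vanishes on $\mathcal M$,

$$
DE(z)=T(x)\,[-J^\star(x),\,I]+O(r).
$$

In particular, $\mathcal B$ has type $(1,0)$. On $\mathcal M$, the Jacobian of $\nabla_yg(x,\mathcal B(z))$ is $H\,DE$. So the mapping is constraint dissolving exactly when $T\equiv0$.

If $T\equiv0$, then $\mathcal B$ has type $(2,1)$ and Theorem 3.3 applies. Otherwise, by continuity, $T\ne0$ at some point where the rank condition holds. There $TH^mJ\ne0$ for some $m$, and case (b) applies. ∎

**Remark 4.5.** For quadratic $g$ we have $\mathcal A=y^\star$, so a correction of type $(q,0)$ is a Newton step solved to tolerance $O(r^q)$. By part (1), no rule of this form guarantees convergence for nonsmooth $f$, however large $q$ is. This does not conflict with [10], where the tolerances are required to tend to zero along the run.

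## 5 Conclusion

The Newton step in the constraint dissolving approach is needed for the convergence of (ST). Quadratic order is exactly what a nonsmooth upper level requires, and Hölder regularity of $\nabla f$ lowers the required order one for one. Below the threshold, increasing the stepsize ratio reduces the residual at a sharp polynomial rate but does not remove it.

Our convergence results are asymptotic and, like those of [10], assume bounded iterates. The general lower bound uses $n\ge2$. For $n=1$ we have only Proposition 4.1, and we leave the sharp threshold in that case open.
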